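\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pow}[1]{\mathcal{P}(#1)}
\newcommand{\real}{\mathbb{R}}
\newcommand{\unit}[1]{\mathbf{1}_{#1}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\win}{\mathit{win}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\spn}{\mathit{span}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\In}{\mathit{In}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}

\begin{document}

\title{Zero Delay in Positive Neural Networks Obeys a Trichotomy and Is Undecidable from Three Input Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
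\maketitle

\noindent\textbf{Abstract.}
Ameloot and Van den Bussche proved that positive neural networks implement all monotone-regular behaviors with delay one, and asked when this delay can be removed.
We answer the question in terms of the \emph{profile} of a behavior, a finite set recording how the output can depend on the latest input symbol.
For every profile, either no behavior with that profile admits zero delay, or all of them do, or the question is undecidable. Explicit conditions on linear inequalities tell the three cases apart.
The delay-one theorem is the special case of the empty profile, and we also reduce its number of neurons.
With two input neurons, we obtain an exact criterion for zero delay, and networks of linear size.
With three input neurons, zero delay is undecidable, and the number of neurons it requires has no computable bound.

\section{Introduction}

\paragraph*{Positive neural networks}
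A positive neural network is a recurrent network of threshold neurons without inhibition.
It runs in discrete time, and at each step it reads a symbol, namely the set of input neurons that are active.
\citet{ameloot} showed that such networks express the \emph{monotone-regular behaviors}, in which an output neuron fires whenever the recent input contains a pattern from a regular language, possibly amid further activity.

\paragraph*{Expressivity study}
The two halves of that characterization differ by one time step.
Every network defines a monotone-regular behavior.
Conversely, the main theorem of \citet[Theorem~4.5]{ameloot} converts an automaton for a behavior into a network that answers one step late.
The same article removes the delay when all patterns end in the same symbol, gives two behaviors for which it cannot be removed, and leaves open which behaviors admit zero delay.
This amounts to asking exactly which behaviors positive networks define.

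\paragraph*{Profiles}
Once the input history is fixed, a behavior becomes a monotone Boolean function of the next symbol.
We call the set of nonconstant functions arising in this way the \emph{profile} of the behavior.
An output neuron with zero delay must compute all of them with the same input weights, while the auxiliary neurons select the right one by shifting its threshold.
Each function corresponds to an interval of shifts.
We call the profile \emph{separable} if some input weights make all these intervals nonempty.
We call it \emph{tame} if, in addition, the distance between any two intervals can be made negligible compared with their combined length.

Our main result, Theorem~\ref{theo:main}, classifies all profiles.
A profile that is not separable excludes zero delay.
A tame profile guarantees zero delay.
For \emph{every} other profile, zero delay is undecidable over any sufficiently large fixed set of input neurons.

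\paragraph*{Relevance}
Postponing a behavior by one step makes its profile empty, and the empty profile is tame.
So the tame case contains the delay-one theorem, and the other two cases show that no further extension in terms of profiles is possible.
The construction is also smaller. For a clean automaton with $n$ states over $k$ input neurons, the worst-case bound for delay one drops from $(n-1)2^k$ to $(n-1)\binom{k}{\lfloor k/2\rfloor}$ auxiliary neurons.

The classification settles the open question for each number of input neurons (Theorem~\ref{theo:few}).
With one input neuron the delay can always be removed.
With two, it can be removed precisely when two explicit regular languages are comparable under inclusion.
With three or more, no effective characterization exists, and saving the single time step can increase the network size beyond every computable bound.

\paragraph*{Outline}
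Section~\ref{sec:relwork} reviews earlier work and Section~\ref{sec:prelim} gives the definitions.
Section~\ref{sec:results} contains the results, and Section~\ref{sec:conclusion} lists remaining questions.
Two technical proofs are in the appendices.

\section{Related Work}
\label{sec:relwork}

The closest work is that of \citet{ameloot}, whose model we use unchanged and whose results we cite by their arXiv numbering.
Lemma~\ref{lem:base} refines their automaton simulation.
The necessity of separability is the general form of the argument in their Examples~4.9 and~4.10.

Simulations of automata by threshold networks with weights of both signs have been studied by \citet{alon}, \citet{horne}, and \citet{sima}, mainly with regard to size.
\citet{bokov} give a criterion for an automaton to be representable as a composition of threshold functions with time delay.
Our undecidability result depends on the absence of inhibition (Remark~\ref{remark:inhibition}).

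\citet{mikulincer} show that feedforward monotone threshold networks of depth two cannot interpolate all monotone data sets.
Their proof groups the hidden neurons by the input that carries the largest weight. We use the same device in Section~\ref{sub:separation}.

\citet{kuperberg} proves that definability in positive first-order logic is undecidable for regular languages over powerset alphabets.
His reduction turns a uniform bound on the runs of a Turing machine into a positive definition, using words that superimpose consecutive configurations.
Our reduction shares this overall plan. The obstruction is different, however: it comes from linear inequalities between connection weights.
Related undecidability results for regular colorings of graphs presented by automata are due to \citet{barceloo}.
The undecidable problem from which we start is the tiling problem of \citet{berger}.

\section{Preliminaries}
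\label{sec:prelim}

\subsection{Strings and Automata}

Let $I$ be a finite set of input neurons and let $\Sigma=\pow I$.
We write $\alpha,\beta$ for strings over $\Sigma$, $S,T$ for symbols, and $\varepsilon$ for the empty string.
The truth value of a statement $P$ is $[P]\in\{0,1\}$.
For $U\subseteq\Sigma^*$, let $U/T=\{\alpha\mid\alpha T\in U\}$.

We write $\alpha\preceq\beta$ if, after the shorter string is padded at the front with symbols $\emptyset$, each symbol of $\alpha$ is a subset of the corresponding symbol of $\beta$.
A string $\beta$ \emph{embeds} $\alpha$ if $\alpha\preceq\beta$ and $|\alpha|\le|\beta|$.
A language is \emph{founded} if each of its strings begins with a nonempty symbol.

Automata are finite and nondeterministic, with one start state.
An automaton recognizing a founded language is \emph{clean} if it has no self-loops, no transition on $\emptyset$ from the start state, and no unreachable states.
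Cleaning an automaton at most doubles its number of states \citep[Lemmas~4.3 and~4.4]{ameloot}.

\subsection{Monotone-regular Behaviors}

Output neurons have no outgoing connections, so they can be treated one at a time, adding up the numbers of auxiliary neurons.
We therefore consider a single output neuron, and identify a \emph{behavior} with the set $L$ of nonempty strings after which it should fire.
The behavior is \emph{monotone-regular} if it consists of the strings that embed some member of a founded regular language.
An automaton recognizing that founded language is an \emph{automaton for $L$}.

\begin{lemma}
\label{lem:upset}
A set $L\subseteq\Sigma^*$ is a monotone-regular behavior if and only if it is regular, is upward closed under $\preceq$, and does not contain $\varepsilon$.
Both translations are effective.
\end{lemma}
\begin{proof}
If $\alpha$ begins with a nonempty symbol, then $\alpha\preceq\beta$ already implies $|\alpha|\le|\beta|$.
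So a monotone-regular behavior is the upward closure of its founded language, and it omits $\varepsilon$.
It is regular because it is obtained by enlarging symbols and adding arbitrary prefixes.
Conversely, a set with the three properties contains no string made of symbols $\emptyset$ only, and is closed under removing a leading $\emptyset$.
Its members that begin with a nonempty symbol therefore form a suitable founded language.
\end{proof}

\subsection{Positive Neural Networks}

A \emph{(positive) network} has input neurons $I$, a finite set $A$ of auxiliary neurons, and an output neuron $x$.
For all $z\in I\cup A$ and $y\in A\cup\{x\}$ there is a weight $W(z,y)\in[0,1]$, which is zero if $z=y$.
The activity of $y\in A\cup\{x\}$ after a string is given by $y(\varepsilon)=0$ and
\[
 y(\alpha S)=\Bigl[\,\sum_{a\in S}W(a,y)+\sum_{z\in A}W(z,y)\,z(\alpha)\ge1\Bigr].
\]
Leading symbols $\emptyset$ have no effect, so by induction $\alpha\preceq\beta$ implies $y(\alpha)\le y(\beta)$.
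In constructions we may use any nonnegative weights and any positive threshold: we divide by the threshold and then cap the weights at $1$.

The network implements $L$ with \emph{zero delay} if $x(\alpha)=[\alpha\in L]$ for all $\alpha$.
It implements $L$ with \emph{delay one} if $x(\alpha S)=[\alpha\in L]$ for all $\alpha$ and $S$.

\subsection{Profiles}

The \emph{response} of a monotone-regular behavior $L$ after $\alpha\in\Sigma^*$ is the monotone function $f_\alpha(S)=[\alpha S\in L]$.
The \emph{profile of $L$} is the set of its nonconstant responses. It can be read off from a deterministic automaton recognizing $L$.
In general, a \emph{profile over $I$} is any set $F$ of nonconstant monotone functions $\pow I\to\{0,1\}$.

Let $w\in\real_{\ge0}^I$, and write $w(S)=\sum_{a\in S}w_a$.
A real number $t$ \emph{produces} a function $f$ if $f(S)=[w(S)+t\ge0]$ for all $S$.
Every $t\ge0$ produces the constant $1$, and every $t<-w(I)$ produces the constant $0$.
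The numbers that produce a nonconstant $f$ form its \emph{window} $[\lo(f),\hi(f))$, where
\[
 \lo(f)=-\min_{f(S)=1}w(S),\qquad \hi(f)=-\max_{f(S)=0}w(S).
\]

Let $\Omega(F)$ be the set of those $w$ for which every $f\in F$ has a nonempty window.
We call $F$ \emph{separable} if $\Omega(F)\ne\emptyset$.
In that case $F$ is a chain in the pointwise order, and for $w\in\Omega(F)$ the windows are disjoint and appear in the same order.
A \emph{pair} of $F$ is a tuple $\pi=(f,f')$ of members with $f<f'$. We put
\[
 \gap_\pi(w)=\lo(f')-\hi(f),\qquad \spn_\pi(w)=\hi(f')-\lo(f).
\]
On $\Omega(F)$ the gap is nonnegative, and the span equals the gap plus the lengths of the two windows.
We call $F$ \emph{tame} if for every real $m$ there is a $w\in\Omega(F)$ such that
\[
 m\cdot\gap_\pi(w)<\spn_\pi(w)\qquad\text{for all pairs $\pi$ of $F$.}
\]
Subsets of tame profiles are tame, and so are separable profiles with at most one element.
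Both properties are first-order statements about the real numbers, and hence decidable \citep{tarski}.

For $J\supseteq I$, we also regard $F$ as a profile over $J$, by reading $f(S)$ as $f(S\cap I)$.
Extending $w$ by zeros preserves all windows, and restricting a weight vector from $J$ to $I$ can only enlarge them.
So separability and tameness do not depend on $J$.

\section{Expressivity Results}
\label{sec:results}

Let $M$ be a clean automaton with $n$ states over $k$ input neurons.
For each state $q$ other than the start state, let $\In(q)$ be the set of symbols on transitions into $q$.
The network of \citet{ameloot} has $c(M)=\sum_q|\In(q)|$ auxiliary neurons, which can be as many as $(n-1)2^k$.
We partition each $\In(q)$ into as few chains under inclusion as possible, and let $\ch(M)$ be the total number of chains.
The subsets of a $k$-element set can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains \citep{debruijn}, so
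\[
 \ch(M)\le\min\Bigl\{c(M),\ (n-1)\tbinom{k}{\lfloor k/2\rfloor}\Bigr\}.
\]

\begin{theorem}
\label{theo:main}
Every monotone-regular behavior with a clean automaton $M$ can be implemented with delay one using $\ch(M)$ auxiliary neurons.
Moreover, let $F$ be a profile over $I$, and consider the monotone-regular behaviors with profile $F$ over a finite input set $J\supseteq I$.
\begin{enumerate}
\item[(i)] If $F$ is not separable, none of them can be implemented with zero delay.
\item[(ii)] If $F$ is tame, each of them can be implemented with zero delay, using at most $\ch(M)+|F|\,2^{|J|}$ auxiliary neurons.
\item[(iii)] If $F$ is separable but not tame, then for every sufficiently large fixed $J$ it is undecidable, given an automaton for such a behavior, whether zero delay is possible.
The problem is complete for the recursively enumerable sets.
When zero delay is possible, the number of auxiliary neurons needed is not bounded by any computable function of the number of states.
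\end{enumerate}
\end{theorem}

Section~\ref{sub:upper} proves~(i).
Section~\ref{sub:lower} proves the delay-one bound and~(ii).
Section~\ref{sub:separation} proves~(iii), and Section~\ref{sub:few} determines how many input neurons undecidability requires.

\subsection{Upper Bound}
\label{sub:upper}

We first describe what the auxiliary neurons can supply to the output neuron.
A \emph{drive} is a function $g:\Sigma^*\to\real$ of the form
\[
 g(\alpha)=c_0+\sum_{y\in A}c_y\,y(\alpha),
\]
where $A$ is the set of auxiliary neurons of some network, $c_0$ is real, and all $c_y\ge0$.
Drives are closed under nonnegative linear combinations, because networks can be placed side by side.
The indicator function of a behavior implementable with zero delay is a drive, because the output neuron can be made auxiliary.

\begin{lemma}
\label{lem:drive}
A monotone-regular behavior can be implemented with zero delay if and only if there are a vector $w\ge0$ and a drive $g$ such that $g(\alpha)$ produces $f_\alpha$ for every $\alpha$.
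The implementation and the drive can be taken to have the same auxiliary neurons.
\end{lemma}
\begin{proof}
Given an implementation, take $w_a=W(a,x)$ and $g=-1+\sum_yW(y,x)\,y$.
Conversely, let $w$ and $g$ be given.
Since $c_0=g(\varepsilon)$ produces $f_\varepsilon$ and $f_\varepsilon(\emptyset)=0$, we have $c_0<0$.
Give $x$ the weights $w_a$ and $c_y$ and the threshold $-c_0$.
\end{proof}

The vector $w$ in Lemma~\ref{lem:drive} gives every nonconstant response a nonempty window.
This proves Theorem~\ref{theo:main}(i).

\subsection{Lower Bound}
\label{sub:lower}

\subsubsection{One Neuron per Chain}

A set $U\subseteq\Sigma^*$ is \emph{visible} in a network if either $U=\Sigma^*$, or there is a set $Y\subseteq A$ with $U=\{\alpha\mid y(\alpha)=1\text{ for some }y\in Y\}$.

\begin{lemma}
\label{lem:base}
Let $M$ be a clean automaton for $L$.
There is a network with $\ch(M)$ auxiliary neurons in which $L$ is visible, and in which $U/T$ is visible for every visible $U$ and every symbol $T$.
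\end{lemma}
\begin{proof}
Each non-start state $q$ receives one neuron $y$ for each chain $T_1\subset\dots\subset T_h$ in the partition of $\In(q)$.
If the start state has a transition to $q$ on $T_i$, let $O_i$ be the constant \emph{true}.
Otherwise, let $O_i$ be the disjunction of all neurons of all states that have a transition to $q$ on $T_i$.
We want
\begin{equation}
\label{eq:chain}
 y(\alpha S)=\bigvee_{i=1}^h\bigl([T_i\subseteq S]\wedge O_i(\alpha)\bigr).
\end{equation}

\paragraph*{Weights}
Because the $T_i$ form a chain, the right-hand side equals
\[
 [T_1\subseteq S]\wedge\bigl(O_1\vee\bigl([T_2\subseteq S]\wedge(O_2\vee\cdots)\bigr)\bigr).
\]
This formula is built from a constant by repeatedly taking the conjunction or disjunction with a single Boolean variable.
Such formulas are well known to be threshold functions, as follows.
The constants are $0\ge0$ and $0\ge1$.
Suppose a formula is expressed by $\ell\ge\theta$, where $\theta\ge0$ and $\ell$ is a linear form with nonnegative coefficients.
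Its disjunction with $v$ is expressed by $\ell+\theta v\ge\theta$.
Its conjunction with $v$ is expressed by $\ell+Hv\ge\theta+H$, where $H$ exceeds the sum of the coefficients of $\ell$.

The start state has no transition on $\emptyset$, so \eqref{eq:chain} is false when all variables are zero. The final threshold is therefore positive.
No neuron depends on itself, since $M$ has no self-loops.

\paragraph*{Correctness}
Some neuron of $q$ is active after $\alpha$ exactly when $\alpha$ embeds a string that leads $M$ from the start state to $q$.
This follows from \eqref{eq:chain} by induction on $|\alpha|$, distinguishing whether or not the last transition of the run leaves the start state.
The start state is not accepting, so $L$ is visible through the neurons of the accepting states.
Finally, for fixed $S=T$, the right-hand side of \eqref{eq:chain} is either constantly true or a disjunction of neurons, possibly empty.
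Hence $U/T$ is visible whenever $U$ is.
\end{proof}

Connecting the neurons of the accepting states to $x$ with weight $1$ implements $L$ with delay one.
This proves the first statement of Theorem~\ref{theo:main}.

The indicator of a visible set need not be a drive.
We can, however, obtain a drive that is exact on whichever side of the set we choose.

\begin{lemma}
\label{lem:onesided}
Let $U$ be visible in the network of Lemma~\ref{lem:base}, let $k$ be the number of input neurons, and let $K=\max\{\ch(M),2^k\}$.
There are drives $g_U^+$ and $g_U^-$ such that
\begin{itemize}
\item $1\le g_U^+\le K$ on $U$, and $g_U^+=0$ outside $U$;
\item $g_U^-=0$ on $U$, and $-K\le g_U^-\le-1$ outside $U$.
\end{itemize}
The first needs no additional neurons, and the second needs at most $2^k$.
\end{lemma}
\begin{proof}
If $U=\Sigma^*$, take the constants $1$ and $0$.
Otherwise, let $g_U^+$ be the sum of the neurons through which $U$ is visible.
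For each $T$ with $U/T\ne\Sigma^*$, add a neuron $z_T$ with
\[
 z_T(\alpha S)=[S\not\subseteq T]\vee[\alpha\in U/T].
\]
This is a disjunction of input neurons and existing auxiliary neurons.
Put $g_U^-=\sum_T(z_T-1)$.

If $\alpha S\in U$, every $z_T$ is active, because $S\subseteq T$ implies $\alpha T\in U$.
If $\alpha S\notin U$, then $z_S$ exists and is inactive.
The remaining string $\varepsilon$ is not in $U$, and all $z_T$ are inactive after it.
At least $z_\emptyset$ exists, because reading the single symbol $\emptyset$ activates no neuron.
\end{proof}

\subsubsection{Lower Bound Result}

\begin{proof}[Proof of Theorem~\ref{theo:main}(ii)]
The idea is to start from a point in the shortest window.
We move upward with drives $g^+$ and downward with drives $g^-$.
The error is then proportional to the distance travelled, and tameness makes each window long enough to absorb it.

We may assume $J=I$.
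Let $L$ have the tame profile $F=\{f_1<\dots<f_r\}$, and put $f_0=0$ and $f_{r+1}=1$.
For $1\le i\le r+1$, choose $T_i$ with $f_{i-1}(T_i)=0$ and $f_i(T_i)=1$. Then
\[
 U_i=\{\alpha\mid f_\alpha\ge f_i\}=L/T_i
\]
is visible.
Let $g_i^+$ and $g_i^-$ be its drives from Lemma~\ref{lem:onesided}.
If $r=0$, then $w=0$ and $g=g_1^+-1$ satisfy Lemma~\ref{lem:drive}.

Assume $r\ge1$.
Write $\win_i$ for the window of $f_i$, and $|\win_i|$ for its length.
The following is proved in Appendix~\ref{app:center}.

\begin{claim}
\label{claim:center}
For every $C\ge1$ there are a vector $w\in\Omega(F)$, an index $j$, and a point $t$ in the interior of $\win_j$ such that, for all $i\ne j$, the distance $d_i>0$ from $t$ to $\win_i$ satisfies $Cd_i\le|\win_i|$.
\end{claim}

\paragraph*{Weights}
Apply the claim with $C=2rK$, and define the drive
\[
 g=t+\sum_{i=j+1}^{r}2d_i\,g_i^++\sum_{i=1}^{j-1}2d_i\,g_{i+1}^-+w(I)\,(g_{r+1}^++g_1^-).
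\]
Only $g_1^-,\dots,g_j^-$ need neurons beyond those of Lemma~\ref{lem:base}.
So at most $\ch(M)+r2^k$ auxiliary neurons are used.

\paragraph*{Correctness}
Suppose $f_\alpha=f_\ell$.
Then $g_i^+(\alpha)\ne0$ exactly when $i\le\ell$, and $g_i^-(\alpha)\ne0$ exactly when $i>\ell$.
Also note that $-w(I)\le t<0$.
\begin{itemize}
\item If $\ell=j$, then $g(\alpha)=t\in\win_j$.
\item If $j<\ell\le r$, then $g(\alpha)-t=\sum_{i=j+1}^{\ell}2d_i\,g_i^+(\alpha)$.
Here $d_i\le d_\ell$, so the sum lies in $[2d_\ell,Cd_\ell]$.
It is thus strictly between $d_\ell$ and $d_\ell+|\win_\ell|$, which gives $g(\alpha)\in\win_\ell$.
\item If $1\le\ell<j$, the same estimate applies to $t-g(\alpha)=\sum_{i=\ell}^{j-1}2d_i\,|g_{i+1}^-(\alpha)|$.
\item If $\ell=r+1$, then $g(\alpha)\ge t+w(I)\ge0$.
\item If $\ell=0$, then $g(\alpha)\le t-w(I)<-w(I)$.
\end{itemize}
In every case $g(\alpha)$ produces $f_\alpha$, and Lemma~\ref{lem:drive} applies.
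\end{proof}

\begin{example}
Implementing $L$ with delay one is the same as implementing $L\Sigma$ with zero delay, and the profile of $L\Sigma$ is empty.
If all patterns end in one symbol $T$, as in Theorem~4.11 of \citet{ameloot}, the only possible nonconstant response is $[T\subseteq S]$, so the profile is tame.
Their Example~4.12 has a separable profile with one element.

For a further case, let the output require $i$ active input neurons after some histories and $i+1$ after all others, where $1\le i<|I|$.
Unit weights give adjacent windows, so the gap is zero.
Every monotone-regular behavior of this form admits zero delay, however complicated its dependence on the history.
\end{example}

\subsection{Separation}
\label{sub:separation}

We now fix a profile $F$ over $I$ that is separable but not tame.
The lack of tameness limits the ratio of span to gap that the output neuron can achieve.
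From a directed graph we build a behavior that demands exactly this limiting ratio.
An implementation can make up the shortfall only if a weighted sum of its neurons keeps increasing along walks in the graph.
A finite network can do so precisely when the walks have bounded length.

\subsubsection{Critical Ratios}

\begin{lemma}
\label{lem:critical}
There are pairs $\pi_1,\dots,\pi_s$ of $F$, with $s\ge1$, and rationals $m_1,\dots,m_s>1$ such that the system
\begin{equation}
\label{eq:system}
 m_j\cdot\gap_{\pi_j}(w)<\spn_{\pi_j}(w)\qquad(1\le j\le s)
\end{equation}
has the following properties:
\begin{enumerate}
\item[(A)] it has no solution in $\Omega(F)$;
\item[(B)] for every $\eta>0$, it has a solution in $\Omega(F)$ once $m_s$ is replaced by $m_s-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $m\ge2$ that witnesses that $F$ is not tame, and list all pairs as $\pi_1,\pi_2,\dots$.
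Let $s$ be least such that the inequalities $m\cdot\gap_{\pi_j}<\spn_{\pi_j}$ for $j\le s$ have no common solution in $\Omega(F)$.
Put $m_j=m$ for $j<s$, and let $\Omega'\ne\emptyset$ be the set of solutions in $\Omega(F)$ of the first $s-1$ inequalities.
On $\Omega'$ we have $\gap_{\pi_s}<\spn_{\pi_s}\le m\cdot\gap_{\pi_s}$, so this gap is positive. Then
\[
 m_s=\sup_{w\in\Omega'}\frac{\spn_{\pi_s}(w)}{\gap_{\pi_s}(w)}
\]
lies in $(1,m]$ and satisfies (A) and (B).

It remains to see that $m_s$ is rational.
Each gap is a maximum, and each span or window length a minimum, of finitely many linear forms in $w$ with integer coefficients.
The set $\Omega'$ is invariant under positive scaling.
So $m_s$ is the supremum of those $y$ for which some $w$ satisfies
\[
 w\in\Omega',\qquad\gap_{\pi_s}(w)\le1,\qquad y\le\spn_{\pi_s}(w).
\]
These conditions form a finite system of weak and strict linear inequalities with rational coefficients.
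Fourier--Motzkin elimination of $w$ shows that the supremum is rational.
\end{proof}

Fix any data satisfying (A) and (B), and let $Q=\max_j\lceil m_j\rceil$.
We prove Theorem~\ref{theo:main}(iii) for every $J\supseteq I$ with $|J|\ge Q$.
Choose distinct input neurons $a_1,\dots,a_Q\in J$. They may belong to $I$.

\subsubsection{Regular Graphs}

A \emph{regular graph} is a directed graph $G=(V,E)$ in which $V\subseteq\{0,1\}^+$ is regular, every edge joins two strings of equal length, and $E$ is regular as a language over $\{0,1\}^2$.
It is \emph{bounded} if there is an $h$ such that every walk has at most $h$ edges.

We use the following standard fact \citep{khoussainov}.
Consider relations on strings that are recognized by automata reading their arguments in parallel, aligned at one fixed end.
Every relation that is first-order definable from such relations is effectively of the same kind.
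In particular, for each $h$, the end vertices of the walks with $h$ edges form an effectively regular set.

\begin{lemma}
\label{lem:bounded}
The halting problem many-one reduces to boundedness of regular graphs.
\end{lemma}
\begin{proof}
From a Turing machine one can compute a finite set of Wang tiles that tiles the plane if and only if the machine does not halt \citep{berger}.
Encode the tiles by binary blocks of equal length.
As vertices take the nonempty finite rows in which neighboring tiles match and the last tile matches the first.
Draw an edge from $u$ to an equally long $v$ if $v$ fits on top of $u$.

A walk with $h$ edges, repeated horizontally, tiles an infinite strip of height $h+1$.
By compactness, arbitrarily long walks yield a tiling of the plane.
Conversely, in a tiling of the plane, a strip of height $h+1$ contains two equal columns.
The part from the first of them up to, but excluding, the second is a walk with $h$ edges.
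\end{proof}

\subsubsection{The Behavior of a Graph}

Let $G$ be a regular graph.
Put $G_s=G$, and for $j<s$ let $G_j$ consist of one vertex with a loop.

\paragraph*{Gadgets}
For each $j\le s$ we define a partially ordered set, called gadget $j$.
While discussing one gadget, we write $\pi_j=(f,f')$, $m=m_j$, and $G_j=(V,E)$.
Let
\[
 q=\lceil m\rceil\ge2,\qquad \mu=m-q+1\in(0,1].
\]
Fix an integer $p\ge3$ for which $p\mu$ is an integer.
Fix bits $\sigma_i$, indexed by the integers modulo $p$, with $\sum_i\sigma_i=p\mu$.
These choices depend only on $m$.
The gadget has three kinds of elements:
\begin{itemize}
\item There is a \emph{bottom} $(i,u)$ for each $i$ modulo $p$ and each $u\in V$.
\item There is a \emph{top} $e=(i,u,v)$ for each $i$ modulo $p$ and each $(u,v)\in E$.
It lies above the two bottoms $e^-=(i,u)$ and $e^+=(i+1,v)$.
\item For each such top $e$ and each $\kappa\in\{2,\dots,q\}$, there is a \emph{middle} $(e,\kappa)$ with $e^+<(e,\kappa)<e$.
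If $\sigma_i=1$, there is also a middle $(e,1)$ with $e^-<(e,1)<e$.
\end{itemize}
There are no other strict comparisons.

Let $\Lambda$ be the disjoint union of the $s$ gadgets and of one isolated element $z_f$ for each $f\in F$, extended with a least element $\bot$ and a greatest element $\top$.

Every subset of $\Lambda$ has a least upper bound.
To see this, consider a nonempty subset without a greatest element. It contains two incomparable elements.
Its upper bounds other than $\top$ are tops, because the elements below any other candidate form a chain.
Since $p\ge3$, two distinct tops have at most one common lower bound besides $\bot$.
So at most one top is an upper bound. The least upper bound is that top if it exists, and $\top$ otherwise.

\paragraph*{Encoding}
Each element other than $\bot$ and $\top$ is determined by a \emph{type} and a \emph{label}.
The type of a gadget element records $j$, $i$, its kind, and, for a middle, the index $\kappa$.
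Each $z_f$ has a type of its own.
So there are finitely many types.
Labels are strings over $\{0,1\}^2$: a bottom $(i,u)$ has label $(u,u)$, a top $(i,u,v)$ and its middles have label $(u,v)$, and $z_f$ has label $(0,0)$.
Call $Z\subseteq\Lambda$ \emph{regular} if, for each type, the labels of the elements of $Z$ of that type form a regular language.
The following is proved in Appendix~\ref{app:encoding}.

\begin{claim}
\label{claim:encoding}
There are order-preserving maps
\[
 \enc:\Lambda\setminus\{\top\}\to\pow J^*,\qquad \dec:\pow J^*\to\Lambda
\]
such that $\dec(\enc(z))=z$, $\dec(\varepsilon)=\bot$, and $\dec^{-1}(Z)$ is effectively regular for every regular $Z\subseteq\Lambda$.
\end{claim}

\paragraph*{Behavior}
For $z\in\Lambda$ and $T\subseteq J$ we define a function $R(z,T)\in F\cup\{0,1\}$.
Let $R(\bot,T)=0$, $R(\top,T)=1$, and $R(z_f,T)=f$.
In a gadget with pair $(f,f')$, let
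\[
 R(z,T)=
 \begin{cases}
  f'&\text{if $z$ is a top, or a middle $(e,\kappa)$ with $a_\kappa\in T$;}\\
  f&\text{otherwise.}
 \end{cases}
\]
Then $R$ is monotone in both arguments. Define
\[
 L_G=\{\alpha TS\mid R(\dec(\alpha),T)(S)=1\}.
\]
By Claim~\ref{claim:encoding} and Lemma~\ref{lem:upset}, this is a monotone-regular behavior, and an automaton for it is computable from $G$.
Its response after $\varepsilon$ is $0$, and its response after $\alpha T$ is $R(\dec(\alpha),T)$.
Because of the elements $z_f$, its profile is exactly $F$.

\subsubsection{Separation Result}

\begin{lemma}
\label{lem:reduction}
The behavior $L_G$ can be implemented with zero delay if and only if $G$ is bounded.
If $N$ auxiliary neurons suffice, then every walk in $G$ has fewer than $p\,2^N$ edges, where $p$ is the parameter of gadget $s$.
\end{lemma}
\begin{proof}
In both directions we split a drive into parts, one for each neuron $a_\kappa$.

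\paragraph*{Direction 1}
Suppose a network with $N$ auxiliary neurons implements $L_G$ with zero delay.
Take the drive $g$ and the weight vector from Lemma~\ref{lem:drive}, and let $w$ be the restriction of that vector to $I$.
Whenever $f_\beta\in F$, the value $g(\beta)$ lies in the window of $f_\beta$ for $w$.
In particular, $w\in\Omega(F)$.

By (A), inequality \eqref{eq:system} fails for some $j$.
We work in gadget $j$ and abbreviate its gap and span, so that $m\cdot\gap\ge\spn$.

Assign each auxiliary neuron $y$ to one index $\kappa\in\{1,\dots,q\}$ that maximizes $W(a_\kappa,y)$.
Collecting terms gives $g=g_1+\dots+g_q$, with the constant term placed in $g_1$.
Each $g_\kappa$ is monotone under $\preceq$ and takes at most $2^N$ values.
Let $D=\{a_1,\dots,a_q\}$.
In the arguments of these functions, a bottom $b$ stands for the string $\enc(b)\,\emptyset$, and a top $e$ stands for $\enc(e)\,D$.

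Consider a middle $z=(e,\kappa)$, the bottom $b$ below it, and the strings
\[
 \beta^+=\enc(z)\,\{a_\kappa\},\qquad \beta^-=\enc(z)\,(D\setminus\{a_\kappa\}).
\]
The responses after these strings are $f'$ and $f$, so $g(\beta^+)-g(\beta^-)\ge\gap$.
A neuron $y$ assigned to $\iota\ne\kappa$ has $W(a_\iota,y)\ge W(a_\kappa,y)$, and hence $y(\beta^+)\le y(\beta^-)$.
Therefore only $g_\kappa$ can contribute positively to the difference. By monotonicity,
\[
 g_\kappa(e)-g_\kappa(b)\ge g_\kappa(\beta^+)-g_\kappa(\beta^-)\ge\gap.
\]
For each top $e=(i,u,v)$ we obtain
\[
 g_1(e)\ge g_1(e^-)+\sigma_i\cdot\gap,\qquad
 g_\kappa(e)\ge g_\kappa(e^+)+\gap\quad(2\le\kappa\le q),
\]
where for $\sigma_i=0$ the first inequality is just monotonicity.
Adding these gives
\[
 g(e)-g(e^+)\ge g_1(e^-)-g_1(e^+)+(q-1+\sigma_i)\cdot\gap.
\]
On the other hand, $g(e)<\hi(f')$ and $g(e^+)\ge\lo(f)$, so $g(e)-g(e^+)<\spn$. Hence
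\begin{equation}
\label{eq:step}
 g_1(e^+)-g_1(e^-)>(q-1+\sigma_i)\cdot\gap-\spn.
\end{equation}

A walk $u_0,u_1,\dots$ in $G_j$ gives the bottoms $b_i=(i\bmod p,\,u_i)$.
Summing \eqref{eq:step} over $p$ consecutive edges yields
\[
 g_1(b_{i+p})-g_1(b_i)>p\,(m\cdot\gap-\spn)\ge0.
\]
A walk with $p\,2^N$ edges would thus give $2^N+1$ different values of $g_1$, which is impossible.
For $j<s$ the graph $G_j$ has a loop. So $j=s$, and the stated bound holds for $G$.

\paragraph*{Direction 2}
Suppose every walk in $G$ has at most $h$ edges, where $h\ge1$.
In gadget $s$, put $\eta=\mu/h$, and let $\rho(u)$ be the largest number of edges in a walk ending in $u$.
In the other gadgets, put $\eta=0$ and $\rho=0$.
In every gadget we then have $\eta\le\mu$ and
\begin{equation}
\label{eq:rank}
 \eta\le\eta\,(\rho(v)-\rho(u))\le\mu\qquad\text{for all edges }(u,v).
\end{equation}
By (B), there is a $w\in\Omega(F)$ with $(m-\eta)\cdot\gap<\spn$ in every gadget.
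Extend $w$ to $J$ by zeros.

We will construct vectors $X(z,T)\in\real^Q$, for $z\in\Lambda$ and $T\subseteq J$, such that
\begin{enumerate}
\item[(a)] the sum of the coordinates of $X(z,T)$ produces $R(z,T)$;
\item[(b)] each coordinate $X_\kappa(z,T)$ is monotone in $z$ and $T$, and depends on $T$ only through $[a_\kappa\in T]$;
\item[(c)] for each $T$, the map $z\mapsto X(z,T)$ takes finitely many values, each on a regular set.
\end{enumerate}
We omit $T$ when $X(z,T)$ does not depend on it, and write $\unit\kappa$ for the $\kappa$th unit vector.

\subparagraph*{Bottoms and tops}
Fix a gadget, and choose numbers
\[
 \lo(f)=t_0<t_1<\hi(f),\qquad \lo(f')=t_2<t_3<\hi(f').
\]
Put $\gamma=t_2-t_1>0$ and $\Theta=t_3-t_0$.
Taking $t_1$ and $t_3$ close to the right ends of their windows, we can ensure $\Theta\ge(m-\eta)\gamma$. This gives
\begin{equation}
\label{eq:slack}
 \Theta-(q-1)\gamma\ge(\mu-\eta)\gamma\ge0.
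\end{equation}
Since $\sum_i(\sigma_i-\mu)=0$, there are reals $\Phi_i$, indexed modulo $p$, with $\Phi_{i+1}-\Phi_i=\sigma_i-\mu$.
For a bottom $b=(i,u)$ let $\varphi(b)=\Phi_i+\eta\rho(u)$.
For bottoms $b$ and tops $e$, define
\begin{align*}
 X(b)&=t_0\unit1+\gamma\,\varphi(b)\,(\unit1-\unit2),\\
 X(e)&=X(e^+)+(\Theta-(q-1)\gamma)\,\unit1+\gamma\,(\unit2+\dots+\unit q).
\end{align*}
The coordinate sums are $t_0$ and $t_3$, which produce $f$ and $f'$.

Let $e=(i,u,v)$.
By \eqref{eq:slack}, we have $X(e)-X(e^+)\ge\gamma(\unit2+\dots+\unit q)$ coordinatewise.
By \eqref{eq:rank}, the number $\Delta=\varphi(e^+)-\varphi(e^-)$ satisfies
\[
 \sigma_i-\mu+\eta\le\Delta\le\sigma_i\le1.
\]
The first coordinate of $X(e)-X(e^-)$ is therefore
\[
 \gamma\Delta+\Theta-(q-1)\gamma\ge\gamma(\Delta+\mu-\eta)\ge\gamma\sigma_i.
\]
Its second coordinate is $\gamma(1-\Delta)\ge0$, and its other coordinates are $\gamma$ or $0$.
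So $X(e)-X(e^-)\ge\gamma\sigma_i\unit1$.

\subparagraph*{Middles}
Let $(e,\kappa)$ be a middle and $b$ the bottom below it.
We have just shown that $Y=X(e)-X(b)-\gamma\unit\kappa$ is nonnegative.
Its coordinate sum is $\Theta-\gamma=(t_1-t_0)+(t_3-t_2)$. Define
\[
 X((e,\kappa),T)=X(b)+\frac{t_1-t_0}{\Theta-\gamma}\,Y+\gamma\,[a_\kappa\in T]\,\unit\kappa.
\]
This vector lies between $X(b)$ and $X(e)$.
Its coordinate sum is $t_2$ if $a_\kappa\in T$ and $t_1$ otherwise, as (a) requires.

\subparagraph*{Remaining elements}
Put $X(z_f)=\lo(f)\unit1$ for each $f\in F$.
For fixed $T$, each vector defined so far depends only on the type of the element and on the values of $\rho$ at the vertices in its label.
The function $\rho$ takes finitely many values, each on a regular set.
So we can choose $H$ larger than $w(I)$ and than the absolute values of all coordinates used.
Put $X(\bot)=(-H,\dots,-H)$ and $X(\top)=(H,\dots,H)$.
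Now (a), (b), and (c) hold.

\subparagraph*{The drive}
Define $g_\kappa(\varepsilon)=-H$ and $g_\kappa(\alpha T)=X_\kappa(\dec(\alpha),T)$.
Let $-H=\theta_0<\theta_1<\cdots$ be the finitely many values of $g_\kappa$.
For $\ell\ge1$, the set $\{\beta\mid g_\kappa(\beta)\ge\theta_\ell\}$ is a monotone-regular behavior, by (b), (c), Claim~\ref{claim:encoding}, and Lemma~\ref{lem:upset}.
By (b), its only possible nonconstant response is $T\mapsto[a_\kappa\in T]$.
Its profile is thus tame, so by Theorem~\ref{theo:main}(ii) its indicator is a drive.
Consequently
\[
 g_\kappa=-H+\sum_{\ell\ge1}(\theta_\ell-\theta_{\ell-1})\,[g_\kappa\ge\theta_\ell]
\]
is a drive, and so is $g=g_1+\dots+g_Q$.
By (a), and because $g(\varepsilon)=-QH$ produces $0$, this drive produces the response of $L_G$ after every string.
Lemma~\ref{lem:drive} gives an implementation with zero delay.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(iii)]
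Lemmas~\ref{lem:bounded} and~\ref{lem:reduction} reduce the halting problem to the existence of a zero-delay implementation.

For the matching upper bound, note that the Boolean function of each neuron is specified by finitely many weak and strict rational linear inequalities on its weights.
So rational weights suffice.
We can enumerate all networks with rational weights, view each as a finite automaton, and test whether it defines the given behavior.
Hence the problem is recursively enumerable.

Finally, suppose a computable function $B(n)$ bounded the number of auxiliary neurons needed whenever an $n$-state automaton admits zero delay.
Given $G$, compute an automaton for $L_G$ and let $n$ be its number of states.
By Lemma~\ref{lem:reduction}, $G$ is bounded if and only if it has no walk with $p\,2^{B(n)}$ edges.
That condition is decidable, which contradicts Lemma~\ref{lem:bounded}.
\end{proof}

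\begin{remark}
\label{remark:inhibition}
Case (iii) disappears if the connections into the output neuron may have arbitrary real weights.
For a monotone-regular $U$, inclusion--exclusion gives
\[
 [\alpha S\in U]=\sum_{T\subseteq T'}(-1)^{|T'\setminus T|}\,[T'\subseteq S\text{ and }\alpha T\in U].
\]
Each bracket on the right defines a behavior with a tame profile, and is therefore a drive.
Now let $L$ have a separable profile, with $f_i$ and $U_i$ as in Section~\ref{sub:lower}, and let $t_i$ produce $f_i$.
Each $U_i$ is monotone-regular or equals $\Sigma^*$.
So $t_0+\sum_{i\ge1}(t_i-t_{i-1})[\alpha\in U_i]$ is a signed combination of drives, and it produces $f_\alpha$ for every $\alpha$.
\end{remark}

\subsection{On the Number of Input Neurons}
\label{sub:few}

Case (iii) may use input neurons on which the profile does not depend.
We now locate the exact point at which undecidability begins.

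\begin{theorem}
\label{theo:few}
Let $k$ be the number of input neurons.
\begin{enumerate}
\item[(i)] For $k=1$, every monotone-regular behavior can be implemented with zero delay.
\item[(ii)] For $k=2$, with $I=\{a,b\}$, a monotone-regular behavior $L$ can be implemented with zero delay if and only if
\[
 L/\{a\}\subseteq L/\{b\}\quad\text{or}\quad L/\{b\}\subseteq L/\{a\}.
\]
In that case $2n+10$ auxiliary neurons suffice, where $n$ is the number of states of a clean automaton for $L$.
\item[(iii)] For each fixed $k\ge3$, the existence of a zero-delay implementation is complete for the recursively enumerable sets, and the size of a smallest one has no computable bound in the number of states.
\end{enumerate}
\end{theorem}
\begin{proof}
We write $a$ for the function $[a\in S]$, and similarly for other input neurons.

\paragraph*{One input neuron}
Every profile is a subset of the tame profile $\{a\}$.

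\paragraph*{Two input neurons}
The nonconstant monotone functions are $a\wedge b$, $a$, $b$, and $a\vee b$.
Both inclusions fail exactly when the profile contains both $a$ and $b$.
Such a profile is not a chain, so it is not separable.

Otherwise, by symmetry, the profile is a subset of $\{a\wedge b,\ a,\ a\vee b\}$.
For $w_a=1+\xi$ and $w_b=1$, with $\xi>0$, the three windows are
\[
 [-2-\xi,-1-\xi),\qquad[-1-\xi,-1),\qquad[-1,0).
\]
All gaps are at most $\xi$ and all spans exceed $1$, so the profile is tame.
Theorem~\ref{theo:main}(ii) gives at most $2(n-1)+3\cdot4$ auxiliary neurons.

\paragraph*{Three or more input neurons}
Let $I=\{a,b,c\}$ and
\[
 F=\{a\wedge b\wedge c,\quad c,\quad a\vee b\vee c\}.
\]
With $\tau=w(I)$ and $\nu=\min\{w_a,w_b,w_c\}$, the windows are
\[
 [-\tau,-\tau+\nu),\qquad[-w_c,-w_a-w_b),\qquad[-\nu,0).
\]
So $w\in\Omega(F)$ exactly when $\nu>0$ and $w_c>w_a+w_b$. This implies $\tau>4\nu$.
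The outer pair $\pi_1$ has span $\tau$ and gap $\tau-2\nu$, so $2\cdot\gap_{\pi_1}>\spn_{\pi_1}$ throughout $\Omega(F)$.
For $w=(1,1,2+\xi)$, the ratio of span to gap is $(4+\xi)/(2+\xi)$, which tends to $2$ as $\xi$ decreases to $0$.

Thus $F$ is separable but not tame, and (A) and (B) hold with $s=1$ and $m_1=2$.
Then $Q=2$, so Section~\ref{sub:separation} applies to every $J\supseteq I$, including $J=I$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The delay-one theorem for positive neural networks is one instance of a zero-delay theorem that holds for all tame profiles.
Every other profile either excludes zero delay or makes it undecidable.
In particular, from three input neurons on, the least delay of a monotone-regular behavior is not computable, although it is always zero or one.
Some questions remain.

\paragraph*{Minimal network size}
We have not shown that $\ch(M)$ auxiliary neurons are optimal for delay one.
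The best joint dependence on the numbers of states and input neurons is not determined here.

\paragraph*{Additional input neurons}
Theorem~\ref{theo:main}(iii) asks for at least $Q$ input neurons, where $Q$ depends on the profile.
A profile with a large critical ratio might behave differently over its own input set.

\paragraph*{Noise}
The reduction operates at the boundary of a system of strict inequalities, and the margins in Direction~2 shrink as the walks get longer.
It would be interesting to know whether zero delay becomes decidable when each neuron must tolerate a prescribed amount of noise.

\appendix

\section{Choice of the Starting Point (Claim~\ref{claim:center})}
\label{app:center}

Apply tameness with $m=4C+1$.
This gives a $w\in\Omega(F)$ such that any two distinct windows satisfy
\begin{equation}
\label{eq:tame}
 4C\cdot\operatorname{dist}(\win_i,\win_{i'})<|\win_i|+|\win_{i'}|.
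\end{equation}
Let $\win_j$ be a shortest window, and let $\omega$ be its length.
By \eqref{eq:tame},
\[
 \operatorname{dist}(\win_j,\win_i)\le\frac{|\win_i|}{2C}\qquad\text{for all }i\ne j.
\]

Call a window other than $\win_j$ \emph{short} if its length is less than $2C\omega$.
Two short windows on opposite sides of $\win_j$ would be at distance at least $\omega$, contradicting \eqref{eq:tame}.
So all short windows lie on one side.
Let $t$ be the point of $\win_j$ at distance $\omega/(2C)$ from the end facing that side. If there are no short windows, either end will do.

For $i\ne j$, the distance from $t$ to the end of $\win_j$ facing $\win_i$ is at most $|\win_i|/(2C)$.
Indeed, for a short window this distance is $\omega/(2C)$, and $\omega\le|\win_i|$.
For any other window it is at most $\omega$, and $2C\omega\le|\win_i|$.
Adding the distance between the two windows gives $d_i\le|\win_i|/C$. \qed

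\section{Design of the Encoding (Claim~\ref{claim:encoding})}
\label{app:encoding}

We use only the symbols $\emptyset$ and $\{a_1\}$, and call a position \emph{marked} if it holds the latter.
Strings are divided into blocks, counted from the right end.
A block has one position for each combination of a type and a letter of $\{0,1\}^2$, and hence four positions for each type.

Call the elements of $\Lambda\setminus\{\bot,\top\}$ \emph{proper}.
The \emph{name} of a proper element $z$ begins with a header block, in which exactly the four positions of the type of $z$ are marked.
It continues with one block for each letter of the label of $z$. In such a block, only the position of that type and that letter is marked.

Let $\enc(z)$ be the positionwise union of the names of all proper $z'\le z$, aligned at the right end. In particular, $\enc(\bot)=\varepsilon$.
Let $\dec(\alpha)$ be the least upper bound of the proper elements whose names are $\preceq\alpha$.
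Both maps preserve order, and $\dec(\varepsilon)=\bot$.

\paragraph*{Decoding}
Let $z\ne\top$, and suppose the name of a proper element $z'$ is $\preceq\enc(z)$.
The proper elements $\le z$ have pairwise different types.
So the marks of $\enc(z)$ in positions of the type of $z'$ come from a single element $z''\le z$.
The header of $z'$ must be aligned with the header of $z''$, since no other block has four marks of that type.
The two labels therefore have equal length, and they agree letter by letter.
Thus $z'=z''$.

The names that are $\preceq\enc(z)$ are consequently exactly those of the proper elements $\le z$, and $\dec(\enc(z))=z$.

\paragraph*{Regularity}
The names of the proper elements of a regular set $Z$ form an effectively regular language.
The relation $\preceq$ is recognized by an automaton reading two right-aligned strings in parallel.
So is the order of $\Lambda$ on names, because it only requires inspecting the two types and testing components of the labels for equality.

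For proper $z$, we have $\dec(\alpha)=z$ exactly when
\begin{itemize}
\item at least one name is $\preceq\alpha$;
\item $z$ is an upper bound of all elements whose names are $\preceq\alpha$; and
\item $z\le z'$ for every proper upper bound $z'$ of those elements.
\end{itemize}
We have $\dec(\alpha)=\bot$ exactly when no name is $\preceq\alpha$, and $\dec(\alpha)=\top$ in all remaining cases.
These conditions are first-order in the relations above.
Hence $\dec^{-1}(Z)$ is effectively regular. \qed

\end{document}
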